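# Lipschitz dependence on the cumulative inflow for dynamical systems that solve convex optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex minimization problem with linear constraints can be solved by a feedback system in which the right hand side of the constraints acts as an inflow. We call such a system *robust* if, for any two time-varying inflows, solutions with the same initial state differ by at most a constant times the largest difference between the cumulative inflows, uniformly in time. We characterize this property. A locally bounded, possibly set-valued vector field on $\mathbb R^N$ with closed graph is robust if and only if it is uniformly diagonally dominant in finitely many, possibly redundant, linear coordinates. The subgradient system of a finite convex function is robust if and only if it is nonexpansive in some polyhedral norm, and also if and only if the function is *incrementally separable*. For a $C^2$ function, this means that the Hessian equals $CD(x)C^T$ with $C$ constant and $D(x)$ nonnegative and diagonal.

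We apply these results to the implementation of Aeyels and De Smet, for costs with a finite conjugate. When the multipliers equal the state, a cost gives a robust system for all constraint matrices exactly when it is incrementally separable. For separable costs the constant can be chosen independently of the cost. For minimum cost flow problems on $N$ nodes, its worst-case value in the maximum norm is exactly $N$. Finally, for $N\ge2$, the only multiplier maps admitted by Aeyels and De Smet that are robust for all separable problems are the affine maps with a symmetric positive definite matrix.

## 1 Introduction

In this paper we determine when an optimizing feedback system depends in a Lipschitz way on its cumulative inflow. Aeyels and De Smet [1] solve the problem of minimizing a convex cost $U(y)$ subject to $Ay=b$ by storing the imbalance $b-Ay$ in buffers and computing $y$ from the buffer contents. The feedback does not use $b$, and they observe that $b$ may therefore vary slowly. We allow arbitrary variation, and ask whether two inflows that have always delivered nearly the same total amounts must produce nearly the same buffer contents. (For inflows generated by a known model, see [4].)

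The closest earlier work is that of Sharifnassab, Tsitsiklis and Golestani [16]. They prove such a bound for subgradient systems of convex functions with finitely many linear pieces, and apply it to queueing networks in [17]. The question of which systems satisfy it is the subject of [15], where linear systems are characterized and convex counterexamples are given. These papers compare a perturbed solution with an unperturbed one, whereas we let both inflows vary. Our sufficient conditions therefore imply their property. Our necessary conditions concern the two-inflow property only.

Lipschitz bounds for two inputs are classical for reflection in polyhedra [6, 7, 8, 9, 10]. Our sufficiency proofs adapt the invariant set argument of Dupuis and Ishii [6] and a Lyapunov function from the theory of the play operator [9, 10]. The main contribution is the converse: robustness forces a finite, polyhedral structure on a vector field that was not assumed to have one. Related converse theorems give polyhedral Lyapunov functions for asymptotically stable linear inclusions [11], and adapted norms for matrix products of bounded variation [18]. Our systems need not be asymptotically stable or continuous. Polyhedral norms are also used to prove nonexpansiveness of reaction networks [2].

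Section 3 treats general vector fields. Section 4 treats gradient systems, and shows that the separable structure from which [1] starts is, at the level of increments, the only robust one. Sections 5 and 6 give explicit constants for separable costs and for network flows. Section 7 deals with non-separable costs, and section 8 with the choice of the multiplier map.

## 2 Problem formulation

Let $A\in\mathbb R^{N\times M}$ have columns $a_j$. Let $U:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and assume that its conjugate

$$U^*(\mu)\triangleq\sup_y\,\big(\mu^Ty-U(y)\big)$$

is finite everywhere. This covers both cases of [1]: strictly convex costs with a surjective gradient, and linear costs on a box. Given a continuous multiplier map $\tilde\lambda:\mathbb R^N\to\mathbb R^N$, the implementation is

$$\dot x(t)=b(t)-Ay(t),\qquad y(t)\in\partial U^*\big(A^T\tilde\lambda(x(t))\big).\tag{1}$$

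For constant $b$, the flow $y$ at an equilibrium minimizes $U$ subject to $Ay=b$.

With $\Phi(\lambda)\triangleq U^*(A^T\lambda)$ and $G\triangleq\partial\Phi\circ\tilde\lambda$, this is a special case of

$$\dot x(t)=b(t)-g(t),\qquad g(t)\in G(x(t)).\tag{2}$$

In (2) we allow any locally bounded set-valued map $G$ on $\mathbb R^N$ with nonempty values and closed graph. Inflows are locally integrable. Solutions are absolutely continuous and satisfy (2) almost everywhere. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_i$ is the $i$th unit vector.

For solutions $x,\hat x$ with inflows $b,\hat b$, we set

$$\xi\triangleq x-\hat x,\qquad W(t)\triangleq\xi(0)+\int_0^t(b-\hat b),\qquad z(t)\triangleq\xi(t)-W(t)=-\int_0^t(g-\hat g).\tag{3}$$

The system is **robust** if there is a constant $K$ such that

$$\|\xi(T)\|\le K\max_{0\le t\le T}\|W(t)\|\tag{4}$$

for all $T\ge0$, all pairs of inflows, and all corresponding solutions on $[0,T]$ with $x(0)=\hat x(0)$. The upper bounds below will also hold for different initial states, with $W$ as in (3).

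**Remark 1.** If $G$ is monotone, the usual estimate is $\|\xi(T)\|\le\|\xi(0)\|+\int_0^T\|b-\hat b\|$. For an oscillating disturbance this grows linearly in $T$, even when the right hand side of (4) stays small.

We will repeatedly use the following fact. If $\Psi$ is the maximum of finitely many $C^1$ functions and $z$ is absolutely continuous, then for almost all $t$ the derivative of $\Psi(z(t))$ can be computed from any of the functions that attain the maximum at $z(t)$.

## 3 Robustness of general systems

A *polyhedral norm* has the form $|\xi|=\max_k\nu_k^T\xi$, where the $\nu_k$ form a finite set that spans $\mathbb R^N$ and is symmetric about the origin. Consider the following condition.

**(D)** There are a polyhedral norm and a number $q\in(0,1)$ such that, for all $k$, all $p,\hat p\in\mathbb R^N$, and all $v\in G(p)$, $\hat v\in G(\hat p)$,

$$\nu_k^T(p-\hat p)>q\,|p-\hat p|\quad\Longrightarrow\quad\nu_k^T(v-\hat v)\ge0.$$

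For the maximum norm and a $C^1$ field, this says that $\sum_{l\ne k}|\partial G_k/\partial x_l|\le q\,\partial G_k/\partial x_k$. In general, (D) is thus a diagonal dominance condition in the coordinates $\nu_k^Tx$. The diagonal entries may vanish or be arbitrarily large.

Assume (D), and let $\omega\triangleq\max_{[0,T]}|W|$. Consider a time at which $|z|>\frac{1+q}{1-q}\omega$, and take $k$ with $\nu_k^Tz=|z|$. Then

$$\nu_k^T\xi\ge|z|-\omega>q(|z|+\omega)\ge q|\xi|,$$

so $\nu_k^T\dot z\le0$ at almost all such times. Since $z(0)=0$, we have $|z|\le\frac{1+q}{1-q}\omega$ throughout, and

$$|\xi(T)|\le\frac{2}{1-q}\max_{0\le t\le T}|W(t)|.\tag{5}$$

For the converse we record the directions in which $\nu^TG$ is nondecreasing. Let $D_\nu$ be the set of all $d\in\mathbb R^N$ such that

$$\nu^T(v-\hat v)\ge0,\qquad\forall\hat p\in\mathbb R^N,\ \ \forall s>0,\ \ \forall v\in G(\hat p+sd),\ \ \forall\hat v\in G(\hat p).$$

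This set is closed under positive scaling. It is also closed under addition, as is seen by inserting an intermediate point. So $D_\nu$ is a convex cone. It depends only on the direction of $\nu$, and $D_{-\nu}=-D_\nu$.

**Proposition 1.** *If (2) is robust, there is a compact convex set $\mathcal B=-\mathcal B$, with the origin in its interior, such that for each $\nu\neq0$ all maximizers of $\nu^T\zeta$ over $\zeta\in\mathcal B$ lie in the interior of $D_\nu$.*

See section A.1 for the proof.

We now replace $\mathcal B$ by a polytope, by cutting off finitely many caps. For each unit vector $\nu$, compactness gives a number $c_\nu$ with $0<c_\nu<\max_{\zeta\in\mathcal B}\nu^T\zeta$ and

$$\{\zeta\in\mathcal B:\nu^T\zeta\ge c_\nu\}\subset\operatorname{int}D_\nu.\tag{6}$$

By symmetry we may take $c_{-\nu}=c_\nu$. The open half-spaces $\{\zeta:\nu^T\zeta>c_\nu\}$ cover the boundary of $\mathcal B$. Choose a finite subcover, add the opposite half-spaces, and call the corresponding vectors $\nu/c_\nu$ the $\nu_k$.

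The convex set $P\triangleq\{\zeta:\nu_k^T\zeta\le1,\ \forall k\}$ contains the origin and misses the boundary of $\mathcal B$. Hence $P\subset\mathcal B$, and $P$ is the unit ball of a polyhedral norm. By (6), the possibly empty set $\{\zeta\in P:\nu_k^T\zeta=1\}$ lies in the interior of $D_{\nu_k}$. By compactness again, there is a $q\in(0,1)$ with

$$\{\zeta\in P:\nu_k^T\zeta\ge q\}\subset D_{\nu_k},\qquad\forall k.$$

Applying this to $\zeta=(p-\hat p)/|p-\hat p|$ gives (D). We have proved our first result.

**Theorem 1.** *Let $G$ be a locally bounded set-valued map on $\mathbb R^N$ with nonempty values and closed graph. The system (2) is robust if and only if (D) holds. In that case any two solutions satisfy (5).*

## 4 Gradient systems

In this section $G=\partial\Phi$, where $\Phi:\mathbb R^N\to\mathbb R$ is any convex function. This corresponds to $\tilde\lambda(x)=x$ in (1). Solutions exist for all inflows and initial states [3].

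We call a convex, possibly extended-valued function $\Phi$ **incrementally separable** if there is a finite set $\mathcal A$ of *directions* such that, whenever $v\in\partial\Phi(p)$ and $\hat v\in\partial\Phi(\hat p)$, one can write

$$v-\hat v=\sum_{a\in\mathcal A}\theta_a\,a,\qquad\text{with}\quad\theta_a\,a^T(p-\hat p)\ge0,\quad\forall a\in\mathcal A.\tag{7}$$

In network terms, every change of the gradient is carried by a fixed finite set of arcs, and on no arc does it oppose the change in potential difference. The coefficients $\theta_a$ may depend on $p,\hat p,v,\hat v$ in any way.

Let $\mathcal C(\mathcal A)$ be the closed convex cone of nonnegative combinations of the matrices $aa^T$, $a\in\mathcal A$. A *mollification* of $\Phi$ is its convolution with a smooth, compactly supported probability density. We compare four conditions:

**(S1)** the system is robust;

**(S2)** in some polyhedral norm, the distance between any two solutions with zero inflow is nonincreasing;

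**(S3)** for some finite set $\mathcal A$, all Hessians of all mollifications of $\Phi$ belong to $\mathcal C(\mathcal A)$;

**(S4)** $\Phi$ is incrementally separable.

*(S1) implies (S2).* Take the norm of (D). If $b=\hat b$, $\xi\ne0$ and $\nu_k^T\xi=|\xi|$, then (D) gives $\nu_k^T\dot\xi\le0$.

*(S2) implies (S3).* Let $\zeta$ be a vertex of the unit ball, let $\nu_k^T\zeta=1$, and let $s>0$. For almost every $p$, the function $\Phi$ is differentiable at both $p$ and $p+s\zeta$. The solutions starting at these points have initial velocities $-\nabla\Phi(p)$ and $-\nabla\Phi(p+s\zeta)$, and their difference satisfies $\nu_k^T\xi(t)\le|\xi(t)|\le\nu_k^T\xi(0)$. Therefore

$$\nu_k^T\big(\nabla\Phi(p+s\zeta)-\nabla\Phi(p)\big)\ge0.$$

Every mollification inherits this inequality, for all $p$. Dividing by $s$ and letting $s\to0$, we find that its Hessians $H$ satisfy

$$\nu_k^TH\zeta\ge0\quad\text{for all vertices }\zeta\text{ and all }k\text{ with }\nu_k^T\zeta=1.\tag{8}$$

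These are finitely many linear inequalities, so the symmetric matrices that satisfy them form a finitely generated cone.

Every member $H$ of this cone is positive semidefinite. Indeed, suppose $Hu=\sigma u$ with $|u|=1$, and take $k$ with $\nu_k^Tu=1$. Then $u$ is a convex combination of vertices $\zeta$ with $\nu_k^T\zeta=1$, so $\sigma=\nu_k^THu\ge0$. Each of the finitely many generators is consequently a finite sum of matrices $aa^T$, which proves (S3).

*(S3) implies (S4), with the same $\mathcal A$.* Let mollifications $\Phi_n$ converge locally uniformly to $\Phi$. Averaging the Hessian along a segment gives

$$\nabla\Phi_n(p)-\nabla\Phi_n(\hat p)=\sum_{a\in\mathcal A}d_a\,aa^T(p-\hat p),\qquad d_a\ge0,$$

so $\Phi_n$ satisfies (7). Given $v\in\partial\Phi(p)$, let $p_n$ minimize $\Phi_n(u)-v^Tu+\frac12\|u-p\|^2$ over $u$. Then $p_n\to p$ and $\nabla\Phi_n(p_n)=v-(p_n-p)\to v$. The set of pairs $(p-\hat p,v-\hat v)$ that satisfy (7) is closed, because it is a finite union of polyhedral cones, one for each choice of signs. Hence (7) passes to $\Phi$.

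*(S4) implies (S1).* This follows from an explicit estimate. Discard the zero vector from $\mathcal A$ and scale the other vectors to unit length. Let $\delta(\mathcal A)\in(0,1]$ be the smallest $r$-dimensional volume of a parallelepiped spanned by $r$ linearly independent vectors among them, over all $r\ge0$.

**Proposition 2.** *If $\Phi$ satisfies (7), then any two solutions satisfy*

$$\|\xi(T)\|\le\Big(1+\frac N{\delta(\mathcal A)}\Big)\max_{0\le t\le T}\|W(t)\|.\tag{9}$$

Section A.2 contains the proof. Since $\mathcal C(\mathcal A)$ is closed and convex, mollification can be omitted in (S3) when $\Phi$ is $C^2$. This establishes our main result.

**Theorem 2.** *For the subgradient system of a convex function $\Phi:\mathbb R^N\to\mathbb R$, the conditions (S1)–(S4) are equivalent. If $\Phi$ is $C^2$, they hold if and only if*

$$\nabla^2\Phi(x)=CD(x)C^T,\qquad\forall x\in\mathbb R^N,$$

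*for a constant matrix $C$ with finitely many columns and nonnegative diagonal matrices $D(x)$.*

Property (7) is preserved under sums of finite convex functions. So if the subgradient systems of two such functions are robust, then so is that of their sum.

**Remark 2.** Let $\tilde\lambda(x)=\Lambda x+\lambda^0$, with $\Lambda$ symmetric and positive definite. In the variable $\Lambda^{1/2}x$, the system (1) is the subgradient system of $\Phi(\Lambda^{1/2}\,\cdot+\lambda^0)$. Incremental separability is invariant under invertible affine substitutions. Hence, for every such $\tilde\lambda$, the system (1) is robust exactly when $\Phi$ satisfies (S4). This includes the distributed implementations with diagonal $\Lambda$.

**Remark 3.** Without the gradient structure, (S2) does not imply (S1). The field $G(x)=((x_1-x_2)^+,(x_2-x_1)^+)$ is nonexpansive in the sense of (S2) for the maximum norm. For $b=(\cos t,0)$, the difference $d=x_1-x_2$ obeys $\dot d=\cos t-d$ and keeps oscillating. Since $\dot x_1+\dot x_2=\cos t-|d|$, the state is unbounded, although the cumulative inflow is bounded.

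## 5 Separable and linear cost functions

Let $U(y)=\sum_jU_j(y_j)$ and $\tilde\lambda(x)=x$. Each $\partial U_j^*$ is monotone, so

$$(y_j-\hat y_j)\,a_j^T(x-\hat x)\ge0,\qquad\forall j.\tag{10}$$

This is (7), with the columns of $A$ as directions. Thus (9) holds with one constant for all separable costs, whether they are strictly convex, linear on a box, or nonsmooth. If $A$ is an integer matrix whose columns have length at most $\alpha\ge1$, then $\delta\ge\alpha^{-N}$, because nonzero Gram determinants are at least one. The constant is then at most $1+N\alpha^N$.

The functions $\Phi(x)=\max_i(m_i^Tx+c_i)$ of [16] are also covered. Their distributional Hessian is concentrated on the facets between pieces, where it is a nonnegative multiple of $(m_i-m_l)(m_i-m_l)^T$. So (S3) holds with the directions $m_i-m_l$. For integer vectors $m_i$ forming a set of diameter at most $\alpha\geq1$, we again obtain $1+N\alpha^N$, whatever the number of pieces and the offsets $c_i$.

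**Remark 4.** The proof of proposition 2 uses absolute continuity of $z$, but no continuity of $\xi$ or $W$. It therefore also applies when $\hat x$ is the piecewise constant trajectory of the explicit Euler scheme with step $h$. For constant $b$ and equal initial states, $W=\xi-z$ is then bounded by $h\sup\|b-A\hat y\|$. For separable costs on a box, the discretization error is consequently $O(h)$ uniformly in time. This agrees with the behavior described in [1, section 5] for linear costs.

## 6 The minimum cost flow problem

Let $A$ be the incidence matrix of a directed network with $N\ge2$ nodes. The cost is separable and $\tilde\lambda(x)=x$. In this case the exponential bound of section 5 can be replaced by a sharp linear one.

### 6.1 Upper bound

Fix $\omega>\max_{[0,T]}\|W\|_\infty$, and define

$$\Psi(z)\triangleq\max_{S\subset\{1,\dots,N\}}\Big(\sum_{i\in S}z_i-\omega\,s(N-s)\Big),$$

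where $s$ is the number of elements of $S$. Let $S$ attain the maximum, and let $k\in S$ and $l\notin S$. Comparison with $S\setminus\{k\}$ and with $S\cup\{l\}$ gives

$$z_k\ge\omega(N-2s+1),\qquad z_l\le\omega(N-2s-1).$$

Hence $z_k-z_l\ge2\omega$, and so $\xi_k>\xi_l$. By (10), the flow difference $y-\hat y$ is zero or directed out of $S$ on every arc between $S$ and its complement. Since $\dot z=-A(y-\hat y)$, we get $\sum_{i\in S}\dot z_i\le0$.

It follows that $\Psi(z(t))\le\Psi(0)=0$. Taking $S=\{i\}$, and then exchanging the two solutions, gives $\|z\|_\infty\le(N-1)\omega$. Therefore $\|\xi\|_\infty\le N\omega$.

### 6.2 Lower bound

The following example is a fluid version of the charge pump [5]. Take a path, with $a_j=\mathbf e_j-\mathbf e_{j+1}$ for $j<N$, with zero costs and the bounds $0\le y_j\le1$. Then $y_j=1$ whenever $a_j^Tx>0$. Let $\hat b=0$ and $\hat x=0$. Let $x(0)=0$ and $b=\dot W$, where $W$ runs periodically and piecewise linearly through the points $0,a_1,\dots,a_{N-1},-a_{N-1}$. The components of $b$ sum to zero, and $\|W\|_\infty\le1$.

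The vector $z(t)=-A\int_0^ty$ is bounded, and the columns of $A$ are independent. So the nondecreasing integrals $\int_0^ty_j$ converge, and $z$ has a limit $z^\infty$. If $a_j^T(z^\infty+a_j)$ were positive, $y_j$ would equal one for a fixed length of time in every late period, and its integral would diverge. Hence $z^\infty_{j+1}-z^\infty_j\ge2$ for all $j$.

Together with $\sum_iz_i^\infty=0$, this gives $z_N^\infty\ge N-1$. Since $W_N$ reaches the value one in each period, $\limsup_{t\to\infty}x_N(t)\ge N$. The two bounds match.

**Theorem 3.** *For every network with $N\ge2$ nodes, all convex arc costs with finite conjugates, and $\tilde\lambda(x)=x$, any two solutions of (1) satisfy*

$$\|x(T)-\hat x(T)\|_\infty\le N\max_{0\le t\le T}\|W(t)\|_\infty.$$

*No smaller constant works for all such problems, even for linear costs on a box and $\hat b=0$.*

**Remark 5.** For general sparse matrices, exponential growth in $N$ does occur. Repeat section 6.2 with $a_1=-\mathbf e_1$ and $a_j=2\mathbf e_{j-1}-\mathbf e_j$ for $2\le j\le N$, and let $W$ visit the sign vectors of the columns. Then $z_1^\infty\ge1$ and $z_j^\infty\ge2z_{j-1}^\infty+3$, so $z_N^\infty\ge2^{N+1}-3$.

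## 7 Non-separable cost functions

Theorem 2 gives a condition on the dual function $\Phi$. To express it in terms of $U$, we show that incremental separability is invariant under conjugation.

Suppose that (7) holds, and enlarge $\mathcal A$ so that it spans the space. By Carathéodory's theorem for cones, we may assume that the directions with $\theta_a\ne0$ are linearly independent. Complete them to a basis contained in $\mathcal A$, and let $(a^*)$ be the dual basis. Summing over this basis, we have

$$p-\hat p=\sum_a\big(a^T(p-\hat p)\big)\,a^*,\qquad(a^*)^T(v-\hat v)=\theta_a.$$

This is (7) with points and subgradients exchanged, and only finitely many dual bases occur. Since $\partial U^*=(\partial U)^{-1}$, the function $U$ is incrementally separable exactly when $U^*$ is.

If $U^*$ satisfies (7) with directions $c$, then $\Phi=U^*\circ A^T$ satisfies it with directions $Ac$. For $A=I$ we have $\Phi=U^*$. Theorem 2 and remark 2 now give the following.

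**Theorem 4.** *Let $U$ be convex and lower semicontinuous with a finite conjugate. For $\tilde\lambda(x)=x$, the system (1) is robust for every constraint matrix if and only if $U$ is incrementally separable. In that case it is also robust for every affine multiplier map with a symmetric positive definite matrix.*

**Example 1.** The following costs are robust for all constraint matrices.

- A convex quadratic cost on a polytope. Its conjugate is piecewise linear-quadratic [14, Theorem 11.14]. The distributional Hessian of the conjugate consists of finitely many constant positive semidefinite matrices and of nonnegative multiples of $nn^T$, for finitely many facet normals $n$. So (S3) holds.
- The cost $\sum_jy_j\log y_j$ on the probability simplex. The Hessian of its conjugate is a nonnegative combination of the matrices $(\mathbf e_j-\mathbf e_l)(\mathbf e_j-\mathbf e_l)^T$.
- A $C^2$ cost with a finite conjugate whose Hessians are positive definite with bounded condition number. After scaling to unit trace, they lie in a compact set of positive definite matrices, which is covered by finitely many simplices of such matrices (compare [12]).

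**Example 2.** The cost $U(y)=\exp(\|y\|^2)$ meets all the assumptions of [1, section 9], so for constant inflow and $A$ of full row rank the equilibrium is globally asymptotically stable. Its Hessian is proportional to $I+2yy^T$. A closed cone containing all these matrices contains every $uu^T$. But $uu^T\in\mathcal C(\mathcal A)$ forces $u$ to be parallel to a member of $\mathcal A$. So in dimension at least two, neither $U$ nor $U^*$ is incrementally separable.

Since $U^*$ is radial, $\Phi$ is, up to an invertible linear substitution, the same radial function in dimension $N$. With $\tilde\lambda(x)=x$, robustness therefore fails for every matrix $A$ of full row rank $N\ge2$.

**Example 3.** Let $U$ be zero on a nonempty compact convex set $R$ and infinite elsewhere, as for a Max-Weight rule with rate region $R$. Then $\Phi$ is the support function of $AR$. For $\tilde\lambda(x)=x$, the system is robust if and only if $AR$ is a polytope.

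Sufficiency was shown in section 5. Conversely, assume (7) with nonzero directions. Let $p,\hat p$ lie in the same open chamber of the hyperplanes $a^\perp$, and orient the directions so that $a^Tp>0$. We have $\partial\Phi(s\hat p)=\partial\Phi(\hat p)$ for all $s>0$. Applying (7) for small and for large $s$ shows that $v-\hat v$ is both a nonnegative and a nonpositive combination of the directions. Taking inner products with $p$ forces $v=\hat v$. So $\Phi$ is linear on each of finitely many chambers, and $AR$ is a polytope.

## 8 The choice of the multiplier map

For constant inflow, [1] allows nonlinear multiplier maps, and maps with a nonsymmetric Jacobian. Its conditions (C1) and (C2) imply the following one.

**(M)** The map $\tilde\lambda$ is $C^1$, and the symmetric part of its Jacobian $J(x)$ is positive definite on a dense set.

Robustness removes most of this freedom.

**Proposition 3.** *Let $N\ge2$ and assume (M). Suppose that (1) is robust for all matrices $A$ of full row rank $N$ and all smooth, strongly convex separable costs. Then $J(x)=c(x)\Lambda$ for a scalar function $c$ and a constant symmetric positive definite matrix $\Lambda$.*

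We prove this in section A.3.

Under these assumptions $\Lambda^{-1}\tilde\lambda$ has Jacobian $c(x)I$, so its $i$th component is a function of $x_i$ alone. Then $c$ is a function of $x_1$ alone and also of $x_2$ alone. It is therefore constant, and positive by (M). The converse follows from remark 2 and section 5.

**Theorem 5.** *Let $N\ge2$ and assume (M). The system (1) is robust for all matrices of full row rank $N$ and all separable convex costs with finite conjugates if and only if $\tilde\lambda(x)=\Lambda x+\lambda^0$ with $\Lambda$ symmetric and positive definite.*

## 9 Conclusion

We have characterized the systems whose state is a Lipschitz function of the cumulative inflow, uniformly in time. For locally bounded vector fields with closed graph, the condition is diagonal dominance in finitely many linear coordinates. For finite convex potentials it is nonexpansiveness in a polyhedral norm, or equivalently incremental separability.

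With an affine multiplier map whose matrix is symmetric and positive definite, the implementation of [1] is robust for all separable costs, however fast the inflow varies. Its extensions to non-separable costs and to other multiplier maps preserve global stability for constant inflow, but can lose robustness. Theorems 4 and 5 identify the costs and the maps that retain it for all the problems considered there. We have not characterized the weaker property of [15], in which only one of the two solutions is perturbed.

## References

[1] D. Aeyels and F. De Smet. A dynamical system implementation for linear and convex optimization problems. Manuscript, Ghent University.

[2] M. A. Al-Radhawi, D. Angeli, and E. D. Sontag. On structural contraction of biological interaction networks. arXiv:2307.13678.

[3] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

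[4] M. Bürger, C. De Persis, and F. Allgöwer. Optimal pricing control in distribution networks with time-varying supply and demand. arXiv:1403.6952.

[5] J. F. Dickson. On-chip high-voltage generation in MNOS integrated circuits using an improved voltage multiplier technique. *IEEE Journal of Solid-State Circuits*, 11, 1976.

[6] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35, 1991.

[7] P. Dupuis and K. Ramanan. Convex duality and the Skorokhod problem, I and II. *Probability Theory and Related Fields*, 115, 1999.

[8] J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. *Annals of Probability*, 9, 1981.

[9] P. Krejčí. Evolution variational inequalities and multidimensional hysteresis operators. In *Nonlinear Differential Equations*. Chapman & Hall/CRC, 1999.

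[10] P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Zeitschrift für Analysis und ihre Anwendungen*, 20, 2001.

[11] A. P. Molchanov and Ye. S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems & Control Letters*, 13, 1989.

[12] T. S. Motzkin and W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *Journal of Mathematics and Physics*, 31, 1953.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[15] A. Sharifnassab et al. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746.

[16] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. *IEEE Transactions on Automatic Control*; arXiv:1807.08139.

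[17] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. *Stochastic Systems*, 2020; arXiv:1810.09180.

[18] A. Vladimirov, L. Elsner, and W.-J. Beyn. Stability and paracontractivity of discrete linear inclusions. *Linear Algebra and its Applications*, 312, 2000.

## A Appendix

### A.1 Proof of proposition 1

For $\varepsilon>0$, consider all pairs of solutions with equal initial states, on any interval $[0,T]$, for which $\|W\|<\varepsilon$ throughout. Let $Z_\varepsilon$ be the closure of the set of their end values $z(T)/\varepsilon$. This set contains the origin and is symmetric. By (4), it lies in the ball of radius $K+1$.

*Step 1: increments of size $\varepsilon$.* Let $\zeta$ maximize $\nu^T\zeta$ over $Z_\varepsilon$. We claim that

$$\|p-\hat p-\varepsilon\zeta\|<\varepsilon,\quad v\in G(p),\quad\hat v\in G(\hat p)\qquad\Longrightarrow\qquad\nu^T(v-\hat v)\ge0.\tag{11}$$

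Choose $\tau>0$ so that $\|p-\hat p-\varepsilon\zeta+s(v-\hat v)\|<\varepsilon$ for $0\le s\le\tau$. Take a pair of solutions as above with $z(T)/\varepsilon$ close to $\zeta$. We extend it by prescribing the states and the selections $g,\hat g$, and then defining the inflows through (2).

First move $x$ to $p$ and $\hat x$ to $\hat p$, at constant velocities, in a time $h$. For $g$ and $\hat g$ use a Borel selection of $G$, such as the lexicographically smallest element. By local boundedness, $z$ changes by $O(h)$. So $W=\xi-z$ stays within $O(h)$ of the segment from $W(T)$ to $p-\hat p-z(T)$. Next keep both states fixed for a time $\tau$, with $g=v$ and $\hat g=\hat v$.

If $z(T)/\varepsilon$ is close enough to $\zeta$, and $h$ is then small enough, we have $\|W\|<\varepsilon$ during both stages. Passing to the limit gives

$$\zeta-\frac\tau\varepsilon(v-\hat v)\in Z_\varepsilon.$$

The maximality of $\zeta$ now proves (11).

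*Step 2: increments of any size.* By Blaschke's selection theorem, there are $\varepsilon_n\to0$ such that the convex hulls of $Z_{\varepsilon_n}$ converge in the Hausdorff metric to a symmetric compact convex set $\mathcal B_0$. Let $F_\nu$ be the set of maximizers of $\nu^T\zeta$ over $\mathcal B_0$, and let $O$ be the open unit ball. We claim that

$$F_\nu+O\subset D_\nu,\qquad\forall\nu\ne0.\tag{12}$$

Suppose first that $F_\nu=\{\zeta\}$. Then maximizers $\zeta_n$ of $\nu^T\zeta$ over $Z_{\varepsilon_n}$ converge to $\zeta$. Let $p-\hat p=s(\zeta+w)$, with $s>0$ and $w\in O$. Divide the segment from $\hat p$ to $p$ into $m_n=\lceil s/\varepsilon_n\rceil$ equal steps. Since $s/(m_n\varepsilon_n)\to1$, for large $n$ each step differs from $\varepsilon_n\zeta_n$ by less than $\varepsilon_n$. Choose an element of $G$ at each intermediate point and add the inequalities (11). This gives $\nu^T(v-\hat v)\ge0$ for all $v\in G(p)$ and $\hat v\in G(\hat p)$. Hence $\zeta+O\subset D_\nu$.

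The relation $\zeta+O\subset D_\nu$ is preserved under limits $(\nu_n,\zeta_n)\to(\nu,\zeta)$, since every point of $\zeta+O$ lies in $\zeta_n+O$ for large $n$. Now $F_\nu$ is the subdifferential at $\nu$ of the support function of $\mathcal B_0$. For a finite convex function, the subdifferential at a point is the convex hull of the limits of gradients at nearby points of differentiability [13, Theorem 25.6]. Thus $F_\nu$ is the convex hull of limits of singletons $F_{\nu_n}$ with $\nu_n\to\nu$. Since $D_\nu$ is convex, (12) follows.

*Step 3: a set with interior.* Let $\mathcal B\triangleq\mathcal B_0+\frac12\overline O$. For a unit vector $\nu$, the maximizers of $\nu^T\zeta$ over $\mathcal B$ form the set $F_\nu+\nu/2$. By (12), this set lies in the interior of $D_\nu$. ∎

### A.2 Proof of proposition 2

We take the directions to be unit vectors, and fix $\omega>\sup_{[0,T]}\|W\|$. A *flat* is a subspace spanned by a subset of $\mathcal A$, and $\Pi_F$ is the orthogonal projection onto a flat $F$. By induction on the dimension, define

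$$\rho_{\{0\}}\triangleq0,\qquad\rho_{F'}\triangleq\max\frac{\rho_F+\omega}{\operatorname{dist}(a,F)},$$

where the maximum is over flats $F$ and directions $a\notin F$ with $F'=F+\mathbb Ra$.

Unrolling this recursion along maximizing choices expresses $\rho_F$, for a flat of dimension $r$, as $\omega\sum_{k=1}^r(h_k\cdots h_r)^{-1}$. Here $h_k\le1$ is the distance from the $k$th vector of some ordered basis of $F$, taken from $\mathcal A$, to the span of the preceding vectors. The product $h_1\cdots h_r$ is the volume spanned by that basis. Therefore

$$\rho_F\le\frac{N\omega}{\delta(\mathcal A)}.\tag{13}$$

Consider the function

$$\Psi(z)\triangleq\max_F\big(\|z-\Pi_Fz\|^2+\rho_F^2\big).$$

Let $F$ attain the maximum, and put $\nu\triangleq z-\Pi_Fz$. By (3) and (7), for almost all $t$,

$$\frac{d}{dt}\Psi(z)=-2\sum_{a\in\mathcal A}\theta_a\,a^T\nu,\qquad\text{with}\quad\theta_a\,a^T\xi\ge0.\tag{14}$$

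The terms with $a\in F$ vanish. For $a\notin F$, let $h\triangleq\operatorname{dist}(a,F)$ and $F'\triangleq F+\mathbb Ra$. Comparing $F$ with the flat $\{0\}$ gives $\|\Pi_Fz\|\le\rho_F$, so

$$|a^T(\xi-\nu)|=|a^T\Pi_Fz+a^TW|<\sqrt{1-h^2}\,\rho_F+\omega.$$

We also have $\|z-\Pi_Fz\|^2-\|z-\Pi_{F'}z\|^2=(a^T\nu)^2/h^2$. Comparing $F$ with $F'$ therefore gives

$$(a^T\nu)^2\ge h^2(\rho_{F'}^2-\rho_F^2)\ge(\rho_F+\omega)^2-h^2\rho_F^2\ge\big(\sqrt{1-h^2}\,\rho_F+\omega\big)^2.$$

Hence $a^T\xi$ is nonzero and has the sign of $a^T\nu$. Every term of the sum in (14) is nonnegative, so $\Psi(z(t))$ is nonincreasing. It follows that

$$\|z(T)\|^2\le\Psi(z(T))\le\Psi(0)=\max_F\rho_F^2.$$

Now use (13) and $\xi=z+W$, and let $\omega$ decrease to $\sup_{[0,T]}\|W\|$. ∎

### A.3 Proof of proposition 3

Take two points $x^1,x^2$ at which the symmetric part of $J$ is positive definite, and write $J_i\triangleq J(x^i)$. We show that $J_1$ is symmetric and that $J_2$ is a multiple of $J_1$. The proposition then follows by density and continuity.

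For $n\ge2$, let the columns $a_1,\dots,a_M$ of $A$ form a $1/n$-net of the unit sphere. They span $\mathbb R^N$. Since $\tilde\lambda$ is a local diffeomorphism at each $x^i$, we can choose points $x^{ij}$ ($i\in\{1,2\}$, $1\le j\le M$) within $1/n$ of $x^i$ such that, for each $l$, the $2M$ numbers $a_l^T\tilde\lambda(x^{ij})$ are distinct.

Choose smooth functions $f_l$ whose derivatives lie between two positive constants, with

$$f_l'\big(a_l^T\tilde\lambda(x^{ij})\big)=\begin{cases}1,&l=j,\\ 1/(nM),&l\ne j.\end{cases}$$

The relations $U_l'=f_l^{-1}$ define a smooth, strongly convex separable cost. The corresponding field $G$ is $C^1$, and

$$G'(x^{ij})=(a_ja_j^T+E_j)\,J(x^{ij}),\qquad\|E_j\|\le1/n.$$

By theorem 1, this field satisfies (D) for some norm $|\cdot|_n$. Differentiating (D) gives $\nu_k^TG'(x)\zeta\ge0$ whenever $\nu_k^T\zeta=|\zeta|_n$. So the matrices $\exp(-tG'(x))$, $t\ge0$, are nonexpansive in this norm.

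Scale the norms so that their maximum on the Euclidean unit sphere is one. A subsequence converges locally uniformly to a nonzero seminorm $|\cdot|$. In this seminorm, $\exp(-t\,aa^TJ_i)$ is nonexpansive for all $a\in\mathbb R^N$, $t\ge0$ and $i\in\{1,2\}$.

Let $|\zeta|>0$, and let $\nu$ be a subgradient of the seminorm at $\zeta$. Then $\nu^T\zeta=|\zeta|$, and nonexpansiveness gives $(\nu^Ta)(a^TJ_i\zeta)\ge0$ for all $a$. Hence $\nu$ is a positive multiple of $J_i\zeta$. In particular the subgradient is unique, and

$$\nabla\log|\zeta|=\frac{J_i\zeta}{\zeta^TJ_i\zeta},\qquad i\in\{1,2\}.\tag{15}$$

The seminorm is a norm. Indeed, suppose $|\zeta^0|=0$ with $\zeta^0\neq0$, and take $u$ with $|u|>0$. Then $\log|\zeta^0+su|$ has derivative $1/s$ for $s>0$, whereas the right hand side of (15) is bounded near $\zeta^0$. So (15) holds for all $\zeta\ne0$. Every nonzero vector is thus an eigenvector of $J_1^{-1}J_2$, and $J_2$ is a multiple of $J_1$.

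Finally, integrate (15) around the ellipse $\zeta(t)=u\cos t+v\sin t$, with $u$ and $v$ linearly independent. The symmetric part of $J_1$ contributes an exact differential, and what remains is

$$0=\tfrac12\,v^T(J_1-J_1^T)\,u\int_0^{2\pi}\frac{dt}{\zeta(t)^TJ_1\zeta(t)}.$$

The integral is positive, so $J_1=J_1^T$. ∎
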